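\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Pn}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\Pp}{(\mathcal{P})}
\newcommand{\ppe}{(\mathcal{P}_\varepsilon)}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Law}{Law}

\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}

\newcommand{\schema}[2]{\par\medskip\noindent\fbox{\begin{minipage}{.96\textwidth}
\begin{center}\textbf{#1}\end{center}#2\end{minipage}}\par\medskip}

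\begin{document}

\title[Selection by vanishing viscosity in mean-field control]{Selection by vanishing viscosity in nonconvex mean-field control problems with quadratic control cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study mean-field control problems with an unconstrained quadratic control cost and a compactly supported initial density. The state costs are quadratic up to a smooth Lipschitz perturbation of any size, so that the deterministic problem may have several solutions. We compute the exact first-order term of the optimal cost in the viscosity, and we prove that viscous solutions accumulate only at deterministic solutions that minimize an explicit second functional. We do so in two settings. For linear dynamics that are controllable in arbitrarily short time, with a bounded initial density, the functional is given by a Riccati equation, and the derivatives of the optimal feedbacks also converge along trajectories. For a smooth nonlinear nonlocal drift, with isotropic control and finite initial entropy, the functional is the change of entropy corrected by the divergence of the drift.
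\end{abstract}

\maketitle

\section{Introduction}

A small diffusion is a common way to regularize an optimal control problem. When the problem has several solutions, the diffusion may favour some of them. This article gives an explicit selection rule for a class of mean-field control problems with nonconvex costs.

In a mean-field control problem, see \cite{BFY,CD}, a central planner steers a population described by a probability measure $\mu_t$. We consider the dynamics
\begin{equation}\label{e:dyn}
\partial_t\mu_t+\dive\big((b(t,x,\mu_t)+B(t)u(t,x))\mu_t\big)=\e\Delta\mu_t,
\end{equation}
which is deterministic for $\e=0$ and viscous for $\e>0$, and the cost
\begin{equation}\label{e:J}
J(\mu,u)=\int_0^T\Big(\frac12\int_{\R^d}u'R(t)u\de\mu_t+F(t,\mu_t)\Big)\de t+G(\mu_T).
\end{equation}
Let $V_\e$ be the optimal cost. Ciampa and Rossi \cite{CR1} proved that optimal controls, trajectories and costs converge as $\e\to0$ in the convex linear-quadratic (LQ) case, where the optimal feedback does not depend on $\e$. In \cite{CR2} they treated nonlinear drifts and constrained controls, assuming that the convexity of the control cost is large compared with the other data. This keeps the feedbacks uniformly Lipschitz and gives weak convergence along subsequences. They note in \cite[Remark 1.5]{CR2} that the deterministic problem might have several minimizers, some of which are limits. Without convexity or smallness, multiple minimizers and discontinuous feedbacks do occur, and three questions arise:
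\begin{itemize}
\item Which deterministic solutions can be limits of viscous ones?
\item What is the exact behaviour of $V_\e-V_0$?
\item Do the derivatives of the optimal feedbacks still converge?
\end{itemize}

We address them when $\mu_0$ has a compactly supported density and $F,G$ are quadratic up to a smooth Lipschitz perturbation of any size. Theorem \ref{t:1} concerns linear dynamics with a possibly degenerate matrix $B$. If, for instance, the system is controllable in arbitrarily short time and the initial density is bounded, then
\[
V_\e=V_0+\e\min\Lambda+o(\e).
\]
The minimum is taken over the deterministic solutions, and $\Lambda$ is the mean integrated trace of a Riccati matrix along the optimal paths. Every limit of viscous solutions minimizes $\Lambda$, and the feedbacks converge strongly along trajectories together with their derivatives. The theorem contains the one of \cite{CR1}. Theorem \ref{t:2} gives the expansion and the selection for smooth nonlinear nonlocal drifts, when $B=R=I$ and $\mu_0$ has finite entropy. If the drift is divergence free, the limits are solutions with the least final entropy $\int\rho_T\log\rho_T$. Two examples show that a smooth minimizer can fail to be a limit, and that controllability cannot simply be dropped. The control constraints and non-quadratic control costs of \cite{CR2} are not covered.

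Recent work on vanishing viscosity has mostly concerned error bounds: see \cite{TZ,CG} for monotone mean-field games, and \cite{ChD,CiG} for the optimal rate $\e|\log\e|$ for uniformly convex Hamilton--Jacobi equations. The method is also applied to mean-field value functions in \cite{CDJM}. Bounds of this kind do not distinguish between minimizers. For a single agent, the first-order term is classical inside the region of strong regularity \cite{Fl,FS}. Here the population may be spread across shocks and conjugate points, and the Hamilton--Jacobi equation depends on the unknown minimizer. A related selection among hyperbolic orbits is known in weak KAM theory \cite{AIPS}. Theorem \ref{t:2} is a counterpart of the first-order expansion of the Schr\"odinger problem with fixed marginals \cite{ADPZ,EMR,CT}, and its proof uses tools from that theory. To our knowledge, neither the expansion nor the selection was known for nonconvex mean-field control.

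Section \ref{s:problem} states the problems and the results. Section \ref{s:mf} collects general facts, including existence and compactness. Section \ref{s:lin} studies optimal feedbacks for linear dynamics. The theorems are proved in Section \ref{s:proof}, the examples are in Section \ref{s:ex}, and Section \ref{s:concl} lists open questions.

\subsection{Notation}
A prime denotes transposition, and $|u|_R^2=u'Ru$. Inequalities between symmetric matrices are in the sense of quadratic forms. The operators $\nabla$, $D^2$, $\Delta$ act on $x$. We write $W_1,W_2$ for the Wasserstein distances and endow $\Pn$ with $W_2$. For $\mu\in\Pn$ we set $\bar\mu=\int x\de\mu$ and $m_2(\mu)=(\int|x|^2\de\mu)^{1/2}$. If $\mu=\rho\de x$, its entropy and Fisher information are
\[
\Ent(\mu)=\int\rho\log\rho\de x,\qquad \cI(\mu)=\int|\nabla\log\rho|^2\de\mu;
\]
otherwise both are $+\infty$. The centred Gaussian law with covariance $sI$ is $\cN_s$. Throughout, $\e\in[0,1]$ and $\sigma=\sqrt{2\e}$. Constants $C$ may change from line to line and never depend on $\e$.

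\section{Problem statement}\label{s:problem}

Fix $T>0$ and a compactly supported probability measure $\mu_0=\rho_0\de x$. The matrices $B(t)$ and $R(t)$ are continuous in time, $R(t)$ is symmetric positive definite, and we set
\[
K:=BR^{-1}B'.
\]
The drift $b$ is continuous and satisfies
\begin{equation}\label{e:blip}
|b(t,x,\mu)-b(t,y,\nu)|\le L(|x-y|+W_1(\mu,\nu)).
\end{equation}
The following assumption on the costs holds in the whole article.

\schema{Assumption (H)}{
The functional $F$ is continuous on $[0,T]\times\Pn$, and $F(t,\mu)\ge-L(1+m_2(\mu))$. There is a function $\delta F(t,\mu,x)$, jointly continuous together with $\nabla\delta F$ and $D^2\delta F$, such that
\[
F(t,\nu)-F(t,\mu)=\int_0^1\!\!\int_{\R^d}\delta F(t,(1-s)\mu+s\nu,x)\,(\nu-\mu)(\mathrm{d}x)\de s .
\]
For some continuous symmetric matrix $Q(t)\ge0$,
\begin{gather*}
|D^2\delta F|\le L,\qquad |\nabla\delta F(t,\mu,x)-Q(t)x|\le L(1+m_2(\mu)),\\
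|\nabla\delta F(t,\mu,x)-\nabla\delta F(t,\nu,x)|\le LW_2(\mu,\nu).
\end{gather*}
The same holds for $G$, with a function $\delta G(\mu,x)$ and a matrix $Q_T\ge0$.}

The constant $L$ is arbitrary. We normalize $\delta F$ and $\delta G$ to vanish at $x=0$. For example, one may add to an LQ cost any terms $\iint k(x,y)\de\mu\de\mu$ and $\Psi(\int h\de\mu)$, where $k,h,\Psi$ are $C^2$ and bounded with their first two derivatives.

\schema{Problems $\ppe$ and $\Pp=(\mathcal P_0)$}{
Minimize \eqref{e:J} among the pairs $(\mu,u)$ such that $\mu\in C([0,T];\Pn)$ starts from $\mu_0$, $u\in L^2(\mu_t\de t)$, and \eqref{e:dyn} holds in the sense of distributions. The infimum is $V_\e$.}

We say that $(\mu^n,u^n)$ \emph{converges} to $(\mu,u)$ if $\mu^n\to\mu$ in $C([0,T];\Pn)$ and the law of $(t,x,u^n(t,x))$ under $\mu^n_t\de t/T$ converges in $W_2$ to the law of $(t,x,u(t,x))$ under $\mu_t\de t/T$. A process $X$ \emph{represents} an admissible pair if $\Law(X_t)=\mu_t$ and
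\[
\mathrm{d}X_t=(b(t,X_t,\mu_t)+Bu(t,X_t))\de t+\sigma\de W_t,
\]
where $W$ is a standard Brownian motion.

\subsection{Linear dynamics}
As in \cite{CR1}, let
\begin{equation}\label{e:lin}
b(t,x,\mu)=A(t)x+\bar A(t)\bar\mu,
\end{equation}
with $A,\bar A$ continuous. Let $\dot\Phi=A\Phi$, $\Phi(0)=I$, and $\tilde K:=\Phi^{-1}K(\Phi^{-1})'$.

\schema{Assumption (C)}{
At least one of the following holds.
\begin{itemize}
\item[(C1)] $\rho_0$ is bounded, and $\Gamma(\tau):=\int_0^\tau\tilde K(s)\de s>0$ for every $\tau\in(0,T]$.
\item[(C2)] $\Ent(\mu_0)<\infty$, and $K(t)>0$ for every $t\in[0,T]$.
\item[(C3)] $\delta F(t,\mu,\cdot)$ and $\delta G(\mu,\cdot)$ are convex for every $t$ and $\mu$.
\end{itemize}}

The matrix $\Gamma$ is the controllability Gramian. For constant $A,B$, the condition on $\Gamma$ is the Kalman rank condition.

To define the selection functional, we attach a single-agent problem to each curve $\mu\in C([0,T];\Pn)$. Let
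\begin{equation}\label{e:r}
-\dot r_t=(A+\bar A)'r_t+\int\nabla\delta F(t,\mu_t,x)\de\mu_t,\qquad r_T=\int\nabla\delta G(\mu_T,x)\de\mu_T,
\end{equation}
and set $f(t,x):=\delta F(t,\mu_t,x)+r_t'\bar A(t)x$ and $g(x):=\delta G(\mu_T,x)$. The \emph{frozen problem} is
\begin{equation}\label{e:frozen}
\begin{gathered}
\varphi^\e_\mu(t,x):=\inf_\alpha\E\Big[\int_t^T\Big(\frac12|\alpha_s|_R^2+f(s,Y_s)\Big)\de s+g(Y_T)\Big],\\
\mathrm{d}Y_s=(AY_s+\bar A\bar\mu_s+B\alpha_s)\de s+\sigma\de W_s,\qquad Y_t=x,
\end{gathered}
\end{equation}
where $\alpha$ is progressively measurable and square integrable. The function $\varphi^0_\mu(t,\cdot)$ is semiconcave, so it has a pointwise Hessian almost everywhere; $D^2\varphi^0_\mu$ and $\Delta\varphi^0_\mu$ always refer to this Hessian. We will see that $\mu_t$ is absolutely continuous whenever $(\mu,u)$ solves $\Pp$. For such a solution we define
\begin{equation}\label{e:Lambda}
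\Lambda(\mu):=\int_0^T\!\!\int_{\R^d}\Delta\varphi^0_\mu(t,x)\de\mu_t\de t .
\end{equation}
Formula \eqref{e:LambdaP} below computes it from a Riccati equation.

\begin{Theorem}\label{t:1}
Assume \eqref{e:lin}, {\rm(H)} and {\rm(C)}. For every $\e\in[0,1]$ the problem $\ppe$ has solutions, and each of them satisfies $u=-R^{-1}B'\nabla\varphi^\e_\mu$, $\mu_t\de t$-a.e. The functional $\Lambda$ attains a finite minimum $\Lambda_*$ on the solutions of $\Pp$, and
\begin{equation}\label{e:exp1}
V_\e=V_0+\e\Lambda_*+o(\e)\qquad\text{as }\e\to0.
\end{equation}
Moreover, let $(\mu^n,u^n)$ solve $(\mathcal P_{\e_n})$, with $\e_n\to0^+$. There are a subsequence, a solution $(\mu,u)$ of $\Pp$, and processes $X^n,X$ representing these pairs on one probability space, such that:
\begin{itemize}
\item[$(i)$] $\E\int_0^T|u^n(t,X^n_t)-u(t,X_t)|^2\de t\to0$;
\item[$(ii)$] $\E\sup_t|X^n_t-X_t|^2\to0$, hence $\mu^n\to\mu$ in $C([0,T];\Pn)$;
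\item[$(iii)$] $\E\int_0^T|D^2\varphi^{\e_n}_{\mu^n}(t,X^n_t)-D^2\varphi^0_\mu(t,X_t)|\de t\to0$;
\item[$(iv)$] $\Lambda(\mu)=\Lambda_*$.
\end{itemize}
\end{Theorem}

Multiplying by $R^{-1}B'$ in $(iii)$ gives the convergence of the derivatives of the feedbacks. If $\Lambda$ has a single minimizer, then the whole family of viscous solutions converges to it.

\begin{remark}
For the costs of \cite{CR1}, $\delta F$ and $\delta G$ are the sum of a fixed nonnegative quadratic form in $x$ and a bilinear form in $(\bar\mu,x)$. Thus (H) and (C3) hold. The optimal feedbacks are then affine, with a linear part independent of $\e$ and a constant part that depends only, and continuously, on $(\bar\mu_t)_t$. The solution of $\Pp$ is unique by strict convexity. Hence Theorem \ref{t:1} gives back \cite[Theorem 1]{CR1}, including the convergence in $L^1((0,T);\mathrm{Lip})$. For nonconvex costs this space need not contain any optimal control (Example \ref{ex:2}), which is why we allow all $u\in L^2(\mu_t\de t)$.
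\end{remark}

\subsection{Nonlinear drift}
When the control is isotropic, we can treat the following drifts.

\schema{Assumption (N)}{
$B=R=I$ and $\Ent(\mu_0)<\infty$. The derivative $\nabla b$ exists, is continuous, and satisfies the same estimate \eqref{e:blip} as $b$. For all $t,x,\mu$ and $s>0$,
\[
|b(t,x,\mu*\cN_s)-b(t,x,\mu)|\le Ls .
\]}

The last inequality holds when $b$ has a uniformly Lipschitz L-derivative in $\mu$, as in \cite{CR2}. A model case is $b=\int k(x,y)\,\mu(\mathrm{d}y)$, where $k$ has bounded Lipschitz first derivatives. The case $R=\lambda I$, with any $\lambda>0$, reduces to $R=I$ on dividing $J$ by $\lambda$. For $t_0<t_1$ we set
\[
\cE_{t_0,t_1}(\mu):=\Ent(\mu_{t_1})-\Ent(\mu_{t_0})+\int_{t_0}^{t_1}\!\!\int_{\R^d}\dive b(t,x,\mu_t)\de\mu_t\de t,\qquad \cE:=\cE_{0,T}.
\]

\begin{Theorem}\label{t:2}
Assume {\rm(H)} and {\rm(N)}. For every $\e\in[0,1]$ the problem $\ppe$ has solutions. The functional $\cE$ attains a finite minimum $\cE_*$ on the solutions of $\Pp$, and
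\[
V_\e=V_0+\e\,\cE_*+o(\e)\qquad\text{as }\e\to0.
\]
If $\e_n\to0^+$, every sequence of solutions of $(\mathcal P_{\e_n})$ has a subsequence converging to a solution $(\mu,u)$ of $\Pp$ with $\cE(\mu)=\cE_*$.
\end{Theorem}

\section{Mean-field equations}\label{s:mf}

This section uses only \eqref{e:blip} and (H), and its arguments are standard.

\subsection{Expansions with respect to the measure}
Let $X,Z$ be square integrable random vectors, $\mu=\Law(X)$, $\nu=\Law(X+Z)$ and $\mu^s=(1-s)\mu+s\nu$. Then $W_2(\mu^s,\mu)\le\|Z\|_{L^2}$ and
\[
F(t,\nu)-F(t,\mu)=\int_0^1\E\big[\delta F(t,\mu^s,X+Z)-\delta F(t,\mu^s,X)\big]\de s.
\]
Taylor's formula in $x$ and (H) give
\begin{equation}\label{e:T1}
\big|F(t,\Law(X+Z))-F(t,\mu)-\E[\nabla\delta F(t,\mu,X)\cdot Z]\big|\le C\,\E|Z|^2 .
\end{equation}
If $\E[Z|X]=0$, the first-order term vanishes for each $s$. Replacing $Z$ by $\sigma Z$ and using dominated convergence, we then get
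\begin{equation}\label{e:T2}
F(t,\Law(X+\sigma Z))=F(t,\mu)+\e\,\E[Z'D^2\delta F(t,\mu,X)Z]+o(\e).
\end{equation}
Finally, $F(t,\mu)-\frac12\int x'Qx\de\mu$ is $W_1$-Lipschitz on sets where $m_2$ is bounded. Since $Q\ge0$, the functional $F(t,\cdot)$ is $W_1$-lower semicontinuous on such sets. The same facts hold for $G$.

\subsection{Existence and compactness}
An \emph{open-loop control} is a progressively measurable, square integrable process $\alpha$ on a filtered probability space that carries a Brownian motion $W$ and an $\mathcal F_0$-measurable $X_0$ with law $\mu_0$. Its state solves
\[
\mathrm{d}X_t=(b(t,X_t,\Law(X_t))+B\alpha_t)\de t+\sigma\de W_t,
\]
and its cost is \eqref{e:J} with $\mu_t=\Law(X_t)$ and with control term $\frac12\E\int_0^T|\alpha_t|_R^2\de t$. The feedback $u(t,x)=\E[\alpha_t|X_t=x]$ gives an admissible pair, whose cost is no larger by Jensen's inequality.

Conversely, the superposition principle states that a narrowly continuous probability solution of $\partial_t\mu+\dive(v\mu)=\e\Delta\mu$, with $v\in L^1(\mu_t\de t)$, is the flow of marginals of a weak solution of $\mathrm{d}X=v(t,X)\de t+\sigma\de W$; see \cite[Theorem 2.5]{Tr}. So every admissible pair is represented by a process, and $V_\e$ is also the infimum over open-loop controls.

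\begin{proposition}\label{p:comp}
For every $\e\in[0,1]$ the problem $\ppe$ has a solution. The quantities $\|u\|_{L^2(\mu_t\de t)}$ and $\sup_tm_2(\mu_t)$ are bounded uniformly over all $\e$ and all solutions. The function $v(\sigma):=V_{\sigma^2/2}$ is Lipschitz on $[0,\sqrt2]$. If $\e_n\to0$, every sequence of solutions of $(\mathcal P_{\e_n})$ has a subsequence converging to a solution of $\Pp$.
\end{proposition}

\begin{proof}
Let $\|\alpha\|^2=\E\int_0^T|\alpha_t|^2\de t$. Gronwall's lemma gives
\begin{equation}\label{e:gron}
\sup_t|X_t|\le C\Big(1+\|\alpha\|+\int_0^T|\alpha_t|\de t+\sup_t|W_t|\Big).
\end{equation}
Thus the cost is at least $\|\alpha\|^2/C-C$, while the cost of $\alpha=0$ is at most $C$. This proves the uniform bounds.

Let $\e_n\to\e$, and let $(\mu^n,u^n)$ be admissible for $(\mathcal P_{\e_n})$ with bounded costs. The curves $\mu^n$ have bounded second moments and are uniformly $1/2$-H\"older for $W_2$. Along a subsequence, $\mu^n_t\to\mu_t$ in $W_1$ uniformly in $t$. By \cite[Theorem 5.4.4]{AGS} we may also assume that $u^n\mu^n_t\de t\rightharpoonup u\mu_t\de t$ with $u\in L^2(\mu_t\de t)$, and the control term of $J$ is lower semicontinuous. By \eqref{e:blip} the limit solves \eqref{e:dyn}, and it is $W_2$-continuous by the superposition principle. The other two terms of $J$ are lower semicontinuous too. Applied to a minimizing sequence, this proves existence.

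Keeping an optimal open-loop control and replacing $\sigma$ by $s$ moves the state by at most $C|s-\sigma|$ in $L^2$. By \eqref{e:T1}, $v$ is Lipschitz.

Now let $(\mu^n,u^n)$ be optimal and $\e_n\to0$. Then $J(\mu,u)\le\lim V_{\e_n}=V_0$. So the limit is optimal and each of the three terms of $J$ converges. Weak convergence and convergence of the norms of $R^{1/2}u^n$ imply, again by \cite[Theorem 5.4.4]{AGS}, that the laws of $(t,x,u^n)$ converge narrowly to that of $(t,x,u)$, with $|u^n|^2$ uniformly integrable. By \eqref{e:gron}, $\sup_t|X^n_t|^2$ is uniformly integrable for representing processes $X^n$. Both convergences therefore hold in $W_2$.
\end{proof}

\section{The problems $\ppe$ with linear dynamics}\label{s:lin}

In this section we assume \eqref{e:lin}. We fix a curve $\mu$ and write $\varphi^\e=\varphi^\e_\mu$. Constants may depend on a bound for $\sup_tm_2(\mu_t)$, which is uniform over solutions by Proposition \ref{p:comp}.

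\subsection{The optimal feedback}
We begin with classical facts on the frozen problem.

\begin{lemma}\label{l:HJ}
For $\e\in[0,1]$ we have $|\nabla\varphi^\e|\le C(1+|x|)$, and $\varphi^\e(t,x)-\frac{C_0}2|x|^2$ is concave in $x$ for some $C_0>0$ independent of $\e$. For $\e>0$, the function $\varphi^\e$ is a $C^{1,2}$ solution on $[0,T]\times\R^d$ of
\begin{equation}\label{e:HJ}
-\partial_t\varphi^\e-\e\Delta\varphi^\e-(Ax+\bar A\bar\mu_t)\cdot\nabla\varphi^\e+\tfrac12(\nabla\varphi^\e)'K\nabla\varphi^\e=f,\qquad\varphi^\e(T,\cdot)=g,
\end{equation}
and $D^2\varphi^\e$ is bounded, with a bound that may depend on $\e$.
\end{lemma}

\begin{proof}
Since $Q,Q_T\ge0$, the equation $\dot\Pi+A'\Pi+\Pi A-\Pi K\Pi+Q=0$, $\Pi(T)=Q_T$, has a solution on $[0,T]$. Apply It\^o's formula to $\frac12Y'\Pi Y$ and take $\alpha+R^{-1}B'\Pi Y$ as the new control. This shows that $\psi=\varphi^\e-\frac12x'\Pi x$ is the value of a problem of the form \eqref{e:frozen}, with matrix $A-K\Pi$ and costs
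\[
f-\tfrac12x'Qx+x'\Pi\bar A\bar\mu_t+\e\tr\Pi,\qquad g-\tfrac12x'Q_Tx .
\]
These costs have bounded continuous first and second derivatives in $x$. For a fixed control the state is affine in $x$, so $\psi$ is Lipschitz and semiconcave uniformly in $\e$.

A time-dependent linear change of variables removes the drift $(A-K\Pi)x$. For $\e>0$, the equation for $\psi$ then becomes a uniformly parabolic Hamilton--Jacobi equation whose diffusion and Hamiltonian do not depend on $x$. Duhamel's formula and the maximum principle for the gradient give a classical solution with bounded first and second derivatives. It equals $\psi$ by the usual verification argument.
\end{proof}

Set $u^\e:=-R^{-1}B'\nabla\varphi^\e$. Let $\e>0$, $s\ge0$, and $\mathrm{d}Y=(AY+\bar A\bar\mu_t+B\alpha)\de t+s\de W$. It\^o's formula and \eqref{e:HJ} give
\begin{multline}\label{e:ito}
\mathrm{d}\varphi^\e(t,Y_t)+\big(\tfrac12|\alpha_t|_R^2+f(t,Y_t)\big)\de t\\
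=\Big(\tfrac12|\alpha_t-u^\e(t,Y_t)|_R^2+\tfrac{s^2-\sigma^2}{2}\Delta\varphi^\e(t,Y_t)\Big)\de t+s\nabla\varphi^\e(t,Y_t)\cdot\mathrm{d}W_t .
\end{multline}
Taking $s=\sigma$, we see that the optimal controls of the frozen problem are exactly those given by the Lipschitz feedback $u^\e$.

For $\e=0$, call a point $x$ \emph{regular} if $\varphi^0(0,\cdot)$ is twice differentiable at $x$, in the sense that every supergradient at $x+h$ equals $\nabla\varphi^0(0,x)+D^2\varphi^0(0,x)h+o(|h|)$, with $D^2\varphi^0(0,x)$ symmetric. By Alexandrov's theorem \cite[Theorem 14.25]{Vi}, almost every point is regular. The next lemma is a second-order sensitivity relation in the spirit of \cite{CFS}. We prove it in the form we need, with $K$ possibly degenerate.

\begin{lemma}\label{l:reg}
Let $x$ be regular. The frozen problem with $\e=0$ has a unique optimal control $a(x)$ from $(0,x)$, with path $\gamma(x)$. The Riccati equation
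\begin{equation}\label{e:ric}
\dot P+A'P+PA-PKP+D^2f(t,\gamma_t(x))=0,\qquad P_T=D^2g(\gamma_T(x)),
\end{equation}
has a solution $P_t(x)\le C_0I$ on all of $[0,T]$, and $P_0(x)=D^2\varphi^0(0,x)$. Moreover, $\gamma_t$ is differentiable at $x$, and its derivative is the invertible matrix $\zeta_t$ given by $\dot\zeta=(A-KP)\zeta$, $\zeta_0=I$.
\end{lemma}

\begin{proof}
Since $f,g\ge-C(1+|x|)$, optimal controls exist from every point. Each has the form $-R^{-1}B'p$, where
\begin{equation}\label{e:ham}
\dot\gamma=A\gamma+\bar A\bar\mu_t-Kp,\qquad\dot p=-A'p-\nabla f(t,\gamma),\qquad p_T=\nabla g(\gamma_T).
\end{equation}
Varying the state at time $t$ while keeping the control shows that $p_t$ is a supergradient of $\varphi^0(t,\cdot)$ at $\gamma_t$. At a regular point this forces $p_0=\nabla\varphi^0(0,x)$, and uniqueness follows from uniqueness for the differential equations in \eqref{e:ham}.

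These equations generate a $C^1$ flow. So any optimal pair $(\gamma^h,p^h)$ from $x+h$ satisfies $(\gamma^h_t,p^h_t)=(\gamma_t+\zeta_th,\,p_t+\pi_th)+o(|h|)$, where
\[
\dot\zeta=A\zeta-K\pi,\qquad\dot\pi=-A'\pi-D^2f(t,\gamma_t)\zeta,\qquad\zeta_0=I,\quad\pi_0=D^2\varphi^0(0,x).
\]
The final condition in \eqref{e:ham} gives $\pi_T=D^2g(\gamma_T)\zeta_T$.

As long as $\zeta$ is invertible, $P=\pi\zeta^{-1}$ solves the differential equation in \eqref{e:ric}, and it is symmetric because $P_0$ is. By semiconcavity, $(p^h_t-p_t)\cdot(\gamma^h_t-\gamma_t)\le C_0|\gamma^h_t-\gamma_t|^2$, whence $P_t\le C_0I$. Therefore
\[
\frac{\mathrm{d}}{\mathrm{d}t}\log\det\zeta_t=\tr A-\tr(KP_t)\ge-C .
\]
So $\det\zeta_t$ cannot reach zero, and $P$ is defined on $[0,T]$.
\end{proof}

We now return to the mean-field problem, using the linearization argument familiar from potential mean-field games \cite{LL,BC}.

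\begin{lemma}\label{l:opt}
Let $\e\in[0,1]$, let $(\mu,u)$ solve $\ppe$, and let $X$ represent it. Then $u=u^\e$, $\mu_t\de t$-a.e. If $\e=0$, then $X=\gamma(X_0)$ a.s. In this case, for every $t$ the measure $\mu_t$ is absolutely continuous and $D^2\varphi^0(t,X_t)=P_t(X_0)$ a.s. In particular,
\begin{equation}\label{e:LambdaP}
\Lambda(\mu)=\int_{\R^d}\int_0^T\tr P_t(x)\de t\de\mu_0(x)\in[-\infty,\infty).
\end{equation}
\end{lemma}

\begin{proof}
Let $\alpha_t=u(t,X_t)$. Let $\beta$ be any open-loop control, $Y$ its state for the frozen dynamics, and $\nu_t=\Law(Y_t)$. At time $0$, choose $(Y,\beta)$ with probability $\theta$ and $(X,\alpha)$ otherwise, and call the result $(Y^\theta,\alpha^\theta)$. The state of $\alpha^\theta$ for the mean-field dynamics is $Y^\theta+\theta z$, where
\[
\dot z=(A+\bar A)z+\bar A(\bar\nu_t-\bar\mu_t),\qquad z_0=0.
\]
By (H) and \eqref{e:T1}, the right derivative of its cost at $\theta=0$ is
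\begin{multline*}
\frac12\E\int_0^T(|\beta|_R^2-|\alpha|_R^2)\de t+\int_0^T\!\!\int\delta F\de(\nu_t-\mu_t)\de t+\int\delta G\de(\nu_T-\mu_T)\\
+\int_0^Tz_t\cdot\int\nabla\delta F\de\mu_t\de t+z_T\cdot r_T,
\end{multline*}
with $\delta F,\delta G$ evaluated along $\mu$. Differentiating $r_t\cdot z_t$ and using \eqref{e:r}, we find that the second line equals $\int_0^Tr_t'\bar A(\bar\nu_t-\bar\mu_t)\de t$. So the derivative is the frozen cost of $\beta$ minus that of $\alpha$. It is nonnegative, hence $\alpha$ is optimal for the frozen problem with initial law $\mu_0$. For $\e>0$ we conclude by \eqref{e:ito}.

For $\e=0$, take $\beta=a(X_0)$, which is measurable because \eqref{e:ham} determines it from $(X_0,\nabla\varphi^0(0,X_0))$. Almost every path of $X$ must then be optimal, so $X=\gamma(X_0)$. The derivative of $\gamma_t$ is invertible almost everywhere, so $\mu_t=(\gamma_t)_\#\mu_0$ is absolutely continuous by the area formula. Hence $\varphi^0(t,\cdot)$ is a.s.\ twice differentiable at $X_t$. Lemma \ref{l:reg} with initial time $t$ gives $p_t=\nabla\varphi^0(t,X_t)$ and $P_t(X_0)=D^2\varphi^0(t,X_t)$.
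\end{proof}

\subsection{The Hessian along viscous trajectories}
Let $\e>0$. Let $X^x$ be the state of the frozen problem started from $(0,x)$ with feedback $u^\e$, and set
\[
P^\e_t:=D^2\varphi^\e(t,X^x_t)\le C_0I.
\]
In general there is no lower bound on $P^\e$ that is uniform in $\e$. The next two lemmas replace it.

\begin{lemma}\label{l:sub}
Let $w$ be deterministic and continuous, and let $\eta$ be a deterministic solution of $\dot\eta=A\eta+Bw$. Then
\[
M_t:=\eta_t'P^\e_t\eta_t+\int_0^t\big(|w_s|_R^2+\eta_s'D^2f(s,X^x_s)\eta_s\big)\de s
\]
is a submartingale on $[0,T]$.
\end{lemma}

\begin{proof}
Let $\alpha_t=u^\e(t,X_t^x)$. For $h\in\R$, the process $X^x+h\eta$ follows the frozen dynamics with control $\alpha+hw$. By \eqref{e:ito},
\[
N^h_t:=\varphi^\e(t,X^x_t+h\eta_t)+\int_0^t\big(\tfrac12|\alpha_s+hw_s|_R^2+f(s,X^x_s+h\eta_s)\big)\de s
\]
is a submartingale, and $N^0$ is a martingale. So $(N^h+N^{-h}-2N^0)/h^2$ is a submartingale. It is bounded uniformly in $h$ and converges to $M$ as $h\to0$.
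\end{proof}

The volume bound in the next proof is a Lagrangian form of the entropy estimate of \cite{ChD,CiG}. It only controls the Hessian in the range of $B$. Lemma \ref{l:sub} and controllability transfer it to the other directions.

\begin{lemma}\label{l:ui}
Assume {\rm(C)}. The functions $\Theta(x):=\E\int_0^T|P^\e_t|\de t$, as $\e$ ranges over $(0,1]$ and $\mu$ over the solutions of $\ppe$, form a bounded and uniformly integrable family in $L^1(\mu_0)$.
\end{lemma}

\begin{proof}
Under (C3) the frozen cost is jointly convex in $(x,\alpha)$. Then $\varphi^\e(t,\cdot)$ is convex and $0\le P^\e_t\le C_0I$, which suffices. So assume (C1) or (C2), and set
\[
q(t,x):=\Phi(t)'\big(C_0I-\E P^\e_t\big)\Phi(t)\ge0.
\]
Since $P^\e_t\le C_0I$, we have $\E|P^\e_t|\le C(1+\tr q(t,x))$. Lemma \ref{l:sub} with $w=0$ and $\eta_t=\Phi(t)\xi$, $\xi\in\R^d$, gives
\begin{equation}\label{e:mono}
q(t,x)\le q(s,x)+CI\qquad\text{for }s\le t.
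\end{equation}

Let $D$ be a ball containing the support of $\mu_0$. For each Brownian path, $x\mapsto X^x_T$ is a $C^1$ diffeomorphism with Jacobian $\exp\int_0^T(\tr A-\tr(KP^\e_t))\de t$. By the gradient bound of Lemma \ref{l:HJ}, it maps $D$ into a ball of radius $C(1+\sup_t|W_t|)$. We integrate the Jacobian over $D$, take expectations and use Jensen's inequality:
\[
\int_De^{\kappa(x)}\de x\le C,\qquad\text{where }\kappa(x):=\int_0^T\tr\big(\tilde K(t)q(t,x)\big)\de t\ge0.
\]
Distinguishing the cases $\rho_0\le e^{\kappa/2}$ and $\rho_0>e^{\kappa/2}$, we get for $k>0$
\[
\int_{\{\kappa>k\}}\kappa\de\mu_0\le C\sup_{s>k}se^{-s/2}+2\int_{\{\rho_0>e^{k/2}\}}\rho_0\log\rho_0\de x .
\]
Since $\Ent(\mu_0)<\infty$, the functions $\kappa$ are uniformly integrable in $L^1(\mu_0)$. Under (C2) we have $\Theta\le C(1+\kappa)$, and the proof is complete.

Under (C1), fix $\tau\in(0,T)$. For $t\ge\tau$, \eqref{e:mono} gives
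\[
\tr\big(\Gamma(\tau)q(t,x)\big)=\int_0^\tau\tr\big(\tilde K(s)q(t,x)\big)\de s\le\kappa(x)+C,
\]
so $\tr q(t,x)\le C_\tau(1+\kappa(x))$. For $t\le\tau$, it gives $0\le\tr q(t,x)\le C-\Delta\varphi^\e(0,x)$. The integral of the right-hand side over $D$ is at most $C$, by the divergence theorem and the gradient bound. Thus, for every Borel set $S$,
\[
\int_S\Theta\de\mu_0\le C\tau\|\rho_0\|_\infty+C_\tau\int_S(1+\kappa)\de\mu_0 .
\]
We conclude by choosing first $\tau$ and then $\mu_0(S)$ small.
\end{proof}

\section{Proof of the main results}\label{s:proof}

\subsection{Preliminary lemmas}
In this subsection we assume \eqref{e:lin}. The first lemma is the main step.

\begin{lemma}\label{l:conv}
Assume {\rm(C)}. Let $\e_n\to0^+$, and let solutions $(\mu^n,u^n)$ of $(\mathcal P_{\e_n})$ converge to a solution $(\mu,u)$ of $\Pp$. Then $\Lambda(\mu)$ is finite, and $(i)$--$(iii)$ of Theorem \ref{t:1} hold.
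\end{lemma}

\begin{proof}
Write $\varphi=\varphi^0_\mu$, and let $\varphi^n,f^n,g^n,X^{n,x},P^n$ be the objects of Section \ref{s:lin} for $\mu^n$ and $\e_n$, built on one Brownian motion. Take an independent $X_0$ with law $\mu_0$. By Lemma \ref{l:opt} we may take $u^n=-R^{-1}B'\nabla\varphi^n$, and the processes $X^n:=X^{n,X_0}$ and $X:=\gamma(X_0)$ represent the given pairs. By (H), $|f^n-f|+|g^n-g|\le o(1)|x|$, while $D^2f^n\to D^2f$ and $D^2g^n\to D^2g$ locally uniformly.

\smallskip
\emph{Step 1: trajectories and controls.} Fix $x$ and let $\alpha^n_t=u^n(t,X^{n,x}_t)$. By Lemma \ref{l:HJ}, all moments of $\sup_t(|X^{n,x}_t|+|\alpha^n_t|)$ are bounded, uniformly in $n$ and locally uniformly in $x$. For a deterministic control $\beta\in L^2(0,T)$, let $j(\beta)$ be its cost from $(0,x)$ in the frozen problem for $\mu$ and $\e=0$.

The states produced by the same control in this problem and in the $n$-th frozen problem differ by at most $C\sup_t(\sqrt{\e_n}|W_t|+|\bar\mu^n_t-\bar\mu_t|)$. Applying this to $\alpha^n$ and to a minimizer of $j$, we get
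\[
\varphi(0,x)=\min j\le\E j(\alpha^n)=\varphi^n(0,x)+o(1)\le\varphi(0,x)+o(1).
\]
Hence $j(\alpha^n)\to\min j$ in probability. Also $\varphi^n(0,\cdot)\to\varphi(0,\cdot)$, locally uniformly by the gradient bound.

Let $x$ be regular. A minimizing sequence of $j$ is bounded and converges weakly to the unique minimizer $a(x)$. The state costs are weakly continuous, so the control costs converge and the convergence is strong. Therefore $\alpha^n\to a(x)$ in $L^2(0,T)$ and $X^{n,x}\to\gamma(x)$ uniformly, both in probability. The moment bounds and integration against $\mu_0$ give $(i)$ and $(ii)$.

\smallskip
\emph{Step 2: the Hessian at time $0$.} Let $x$ be regular and $\xi\in\R^d$. With the notation of Lemma \ref{l:reg}, set
\[
\eta_t=\zeta_t\xi,\qquad w_t=-R^{-1}B'P_t\eta_t,\qquad m=\xi'P_0\xi .
\]
Then $\dot\eta=A\eta+Bw$, and \eqref{e:ric} gives $\frac{\mathrm{d}}{\mathrm{d}t}(\eta'P\eta)=-|w|_R^2-\eta'D^2f(t,\gamma_t)\eta$. So the submartingale $M^n$ of Lemma \ref{l:sub} satisfies
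\begin{equation}\label{e:M}
M^n_t-m=\eta_t'(P^n_t-P_t)\eta_t+\int_0^t\eta_s'\big(D^2f^n(s,X^{n,x}_s)-D^2f(s,\gamma_s)\big)\eta_s\de s .
\end{equation}
By Step 1 and bounded convergence, the integral tends to $0$ in mean, uniformly in $t$. So does $P^n_T-P_T=D^2g^n(X^{n,x}_T)-D^2g(\gamma_T)$. Hence
\begin{equation}\label{e:MT}
\E|M^n_T-m|\to0 .
\end{equation}

Put $h_n=\xi'D^2\varphi^n(0,\cdot)\xi$ and $h=\xi'D^2\varphi(0,\cdot)\xi$. Since $h_n(x)=M^n_0\le\E M^n_T$ and $h(x)=m$, we have $\limsup h_n\le h$ a.e. As $h_n\le C_0|\xi|^2$ and $h\in L^1_{\rm loc}$, it follows that $(h_n-h)_+\to0$ in $L^1_{\rm loc}$.

By semiconcavity, the distributional derivative $\partial^2_{\xi\xi}\varphi(0,\cdot)$ equals $h\de x-\nu$, with $\nu$ a nonnegative singular measure. It is the limit of $h_n\de x$ by Step 1. Thus the nonnegative measures $(h-h_n)_+\de x$ converge vaguely to $\nu$, and
\[
\limsup_n\int_S(h-h_n)_+\de x\le\nu(S)\qquad\text{for every compact set }S.
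\]
Compact sets with $\nu(S)=0$ fill any ball up to arbitrarily small Lebesgue measure. So $h_n\to h$ locally in measure. Using finitely many $\xi$ and passing to a subsequence, we obtain $D^2\varphi^n(0,x)\to P_0(x)$ for a.e.\ $x$.

\smallskip
\emph{Step 3: the Hessian at later times.} For such a regular $x$ and every $\xi$, we have $M^n_0\to m$. The submartingale property and \eqref{e:MT} give
\[
\E|M^n_t-m|=2\E(M^n_t-m)_+-\E(M^n_t-m)\le2\E|M^n_T-m|+|M^n_0-m|\to0,
\]
uniformly in $t$. By \eqref{e:M}, polarization and the invertibility of $\zeta_t$, we get $\sup_t\E|P^n_t-P_t(x)|\to0$.

By Lemma \ref{l:ui} and Fatou's lemma, $\int_0^T|P_t(\cdot)|\de t\in L^1(\mu_0)$, so $\Lambda(\mu)$ is finite. Lemma \ref{l:ui} and Vitali's theorem then give $(iii)$ along the subsequence. The argument applies to any subsequence, so $(iii)$ holds for the whole sequence.
\end{proof}

\begin{lemma}\label{l:up}
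Every solution $(\mu,u)$ of $\Pp$ satisfies $\limsup_{\e\to0}(V_\e-V_0)/\e\le\Lambda(\mu)$.
\end{lemma}

\begin{proof}
Let $X=\gamma(X_0)$ and $\alpha=a(X_0)$. Let $S_k$ be the set of regular $x$ with $\sup_t|P_t(x)|\le k$, so that $\mu_0(S_k)\uparrow1$. Define
\[
\mathrm{d}Z_t=(AZ_t+Bw_t)\de t+\mathrm{d}W_t,\qquad Z_0=0,\qquad w_t=-\mathbf 1_{S_k}(X_0)R^{-1}B'P_t(X_0)Z_t .
\]
Both $Z_t$ and $w_t$ have zero mean given $X_0$. So $X+\sigma Z$ has the same barycenter as $X$, and it is the state of the control $\alpha+\sigma w$ in $\ppe$. The cross term in the control cost vanishes. By \eqref{e:T2}, with domination in time provided by \eqref{e:T1},
\[
\limsup_{\e\to0}\frac{V_\e-V_0}\e\le\E\Big[\int_0^T\big(|w_t|_R^2+Z_t'D^2f(t,X_t)Z_t\big)\de t+Z_T'D^2g(X_T)Z_T\Big].
\]
Given $X_0=x\in S_k$, It\^o's formula for $Z_t'P_t(x)Z_t$ and \eqref{e:ric} show that the conditional expectation equals $\int_0^T\tr P_t(x)\de t$. For $x\notin S_k$ it is at most $C$, independently of $k$. Since $P\le C_0I$, we may let $k\to\infty$ by monotone convergence and use \eqref{e:LambdaP}.
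\end{proof}

\begin{lemma}\label{l:der}
Let $\e>0$, let $(\mu,u)$ solve $\ppe$, and set $\lambda=\int_0^T\!\int\Delta\varphi^\e_\mu\de\mu_t\de t$. Then
\begin{equation}\label{e:der}
v(s)\le v(\sigma)+\sigma\lambda\,(s-\sigma)+C(s-\sigma)^2\qquad\text{for all }s\in[0,\sqrt2].
\end{equation}
\end{lemma}

\begin{proof}
Let $X$ represent the solution, let $\alpha_t=u^\e(t,X_t)$, and let $\mathrm{d}Z=AZ\de t+\mathrm{d}W$, $Z_0=0$. As $\E Z_t=0$, the state of the same open-loop control $\alpha$ with noise intensity $s$ is $Y^s=X+(s-\sigma)Z$. By \eqref{e:T1},
\[
v(s)\le v(\sigma)+\ell\,(s-\sigma)+C(s-\sigma)^2,\qquad\ell:=\E\Big[\int_0^T\nabla f(t,X_t)\cdot Z_t\de t+\nabla g(X_T)\cdot Z_T\Big].
\]
Here the term $r_t'\bar Ax$ of $f$ does not contribute, again because $\E Z_t=0$.

The number $\ell$ is the derivative at $s=\sigma$ of the frozen cost of $(Y^s,\alpha)$. By \eqref{e:ito}, this cost equals
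\[
\int\varphi^\e_\mu(0,x)\de\mu_0+\E\int_0^T\Big(\tfrac12|u^\e(t,X_t)-u^\e(t,Y^s_t)|_R^2+\tfrac{s^2-\sigma^2}2\Delta\varphi^\e_\mu(t,Y^s_t)\Big)\de t .
\]
For fixed $\e$, the feedback $u^\e$ is Lipschitz and $\Delta\varphi^\e_\mu$ is bounded and continuous. Hence $\ell=\sigma\lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{t:1}}
Existence and the form of the feedback are in Proposition \ref{p:comp} and Lemma \ref{l:opt}. Let $\Lambda_*\in[-\infty,\infty)$ be the infimum of $\Lambda$ over the solutions of $\Pp$.

Choose any solution of $\ppe$ for each $\sigma>0$, and let $\lambda(\sigma)$ be the corresponding number in Lemma \ref{l:der}. By Lemma \ref{l:ui}, $\lambda$ is bounded. By Proposition \ref{p:comp} and Lemma \ref{l:conv}, every limit point of $\lambda(\sigma)$ as $\sigma\to0$ has the form $\Lambda(\mu)$ for a solution of $\Pp$. So $\liminf_{\sigma\to0}\lambda(\sigma)\ge\Lambda_*$.

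The function $v$ is Lipschitz. By \eqref{e:der}, its derivative equals $s\lambda(s)$ at every interior point $s$ where it exists. Thus
\[
\frac{V_\e-V_0}{\e}=\frac2{\sigma^2}\int_0^\sigma s\lambda(s)\de s .
\]
This quotient is bounded, and its lower limit is at least $\Lambda_*$. By Lemma \ref{l:up}, its upper limit is at most $\Lambda_*$. Hence $\Lambda_*$ is finite and \eqref{e:exp1} holds.

It remains to pass from the averages of $\lambda$ to $\lambda$ itself. Fix $\theta\in(0,1)$, take $s=(1\pm\theta)\sigma$ in \eqref{e:der}, and divide by $\sigma^2$. By \eqref{e:exp1},
\[
\Lambda_*\Big(\pm\theta+\frac{\theta^2}2\Big)+o(1)\le\pm\theta\lambda(\sigma)+C\theta^2 ,
\]
where the $o(1)$ does not depend on the chosen solutions. So $\limsup_{\sigma\to0}|\lambda(\sigma)-\Lambda_*|\le C\theta$. As $\theta$ is arbitrary, $\lambda(\sigma)\to\Lambda_*$, uniformly over the choice of solutions.

Finally, given $(\mu^n,u^n)$, extract a convergent subsequence by Proposition \ref{p:comp}. Lemma \ref{l:conv} gives $(i)$--$(iii)$, and taking traces in $(iii)$ yields $\Lambda(\mu)=\Lambda_*$. This proves $(iv)$ and shows that the infimum is attained. \qed

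\subsection{Proof of Theorem \ref{t:2}}
We use two known facts about a curve $\mu_t$ in $C([t_0,t_1];\Pn)$ with $\Ent(\mu_{t_0})<\infty$; we write $\rho_t$ for its density.
\begin{itemize}
\item If $\partial_t\mu+\dive(c\mu)=\e\Delta\mu$ with $\e>0$ and $c\in L^2(\mu_t\de t)$, then $\int_{t_0}^{t_1}\cI(\mu_t)\de t<\infty$; see \cite[Theorem 7.4.1]{BKRS}.
\item If $\partial_t\mu+\dive(c\mu)=0$ with $c\in L^2(\mu_t\de t)$, and $\int_{t_0}^{t_1}\cI(\mu_t)\de t<\infty$, then $\Ent(\mu_{t_1})-\Ent(\mu_{t_0})=\int_{t_0}^{t_1}\!\int c\cdot\nabla\rho_t\de x\de t$; see \cite[Sections 10.1.2 and 10.4]{AGS}.
\end{itemize}
Suppose that the Fisher information is integrable and that $u=w+\e\nabla\log\rho$ with $w\in L^2(\mu_t\de t)$. Then $(\mu,u)$ solves the viscous equation \eqref{e:dyn} on $[t_0,t_1]$ if and only if $(\mu,w)$ solves the deterministic one. In that case the second fact with $c=b+w$ and an integration by parts give $\int_{t_0}^{t_1}\!\int w\cdot\nabla\rho_t\de x\de t=\cE_{t_0,t_1}(\mu)$. Expanding the square, we obtain
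\begin{equation}\label{e:fisher}
\frac12\int_{t_0}^{t_1}\!\!\int|u|^2\de\mu_t\de t=\frac12\int_{t_0}^{t_1}\!\!\int|w|^2\de\mu_t\de t+\e\,\cE_{t_0,t_1}(\mu)+\frac{\e^2}2\int_{t_0}^{t_1}\cI(\mu_t)\de t .
\end{equation}
This identity is well known for Schr\"odinger problems \cite{CGP,BCGL}. The competitor below is obtained by heat regularization, as in \cite{BM}, and Step 3 is a flow interchange argument, compare \cite{LS}.

\smallskip
\emph{Step 1: lower bound.} Let $(\mu^\e,u^\e)$ solve $\ppe$ with $\e>0$. By the first fact and \eqref{e:fisher},
\begin{equation}\label{e:low}
V_\e\ge J(\mu^\e,u^\e-\e\nabla\log\rho^\e)+\e\,\cE(\mu^\e)\ge V_0+\e\,\cE(\mu^\e).
\end{equation}

\emph{Step 2: a competitor.} Let $(\mu,u)$ solve $\Pp$, let $X$ represent it, and set $\alpha_t=u(t,X_t)$. Take a Brownian motion $W$ independent of $X$, fix $\tau\in(0,T]$, and define
\[
Y_t=X_t+\sigma W_{t\wedge\tau},\qquad\nu_t=\Law(Y_t)=\mu_t*\cN_{2\e(t\wedge\tau)},\qquad e_t=b(t,X_t,\mu_t)-b(t,Y_t,\nu_t).
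\]
Then $\mathrm{d}Y_t=(b(t,Y_t,\nu_t)+\alpha_t+e_t)\de t+\sigma\mathbf 1_{t<\tau}\de W_t$. By \eqref{e:blip}, $\E|e_t|^2\le C\e\tau$. By (N) and Taylor's formula, $|\E[e_t|X]|\le C\e\tau$. Hence
\[
\E\int_0^T|\alpha_t+e_t|^2\de t\le\E\int_0^T|\alpha_t|^2\de t+C\e\tau .
\]
By \eqref{e:T1} and independence, $F(t,\nu_t)\le F(t,\mu_t)+C\e\tau$, and likewise for $G$. Set $\tilde u(t,y)=\E[\alpha_t+e_t|Y_t=y]$. The pair $(\nu,\tilde u)$ solves the viscous equation on $[0,\tau]$ and the deterministic one on $[\tau,T]$, and
\begin{equation}\label{e:hyb}
J(\nu,\tilde u)\le V_0+C\e\tau .
\end{equation}

\emph{Step 3: solutions of $\Pp$ have finite entropy.} Subtracting $\e\nabla\log\nu_t$ from $\tilde u$ on $[0,\tau]$ gives an admissible pair for $\Pp$. By \eqref{e:fisher} and \eqref{e:hyb}, its cost is at most $V_0+C\e\tau-\e\,\cE_{0,\tau}(\nu)$. So $\cE_{0,\tau}(\nu)\le C\tau$. Since $\dive b$ is bounded and $\Ent$ is $W_2$-lower semicontinuous, letting $\e\to0$ yields
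\[
\Ent(\mu_\tau)\le\Ent(\mu_0)+C\tau\qquad\text{for every }\tau\in(0,T].
\]
In particular $\cE(\mu)$ is finite. Entropy and Fisher information decrease along the heat flow. So lower semicontinuity and de Bruijn's identity give, for every $t$,
\begin{equation}\label{e:bruijn}
\frac s2\,\cI(\mu_t*\cN_s)\le\Ent(\mu_t)-\Ent(\mu_t*\cN_s)\to0\qquad\text{as }s\to0.
\end{equation}
We also recall that $s\,\cI(\mu_t*\cN_s)\le s\,\cI(\cN_s)=d$.

\smallskip
\emph{Step 4: upper bound.} Let $\tau<T$. Adding $\e\nabla\log\nu_t$ to $\tilde u$ on $[\tau,T]$ gives an admissible pair for $\ppe$. With $s=2\e\tau$, \eqref{e:fisher} and \eqref{e:hyb} give
\[
\frac{V_\e-V_0}\e\le C\tau+\cE_{\tau,T}(\nu)+\frac1{4\tau}\int_\tau^Ts\,\cI(\mu_t*\cN_s)\de t .
\]
Let $\e\to0$. By \eqref{e:bruijn} and dominated convergence, the last term vanishes and $\cE_{\tau,T}(\nu)\to\cE_{\tau,T}(\mu)$. Now let $\tau\to0$. Since $\liminf_{\tau\to0}\Ent(\mu_\tau)\ge\Ent(\mu_0)$, we obtain $\limsup_{\e\to0}(V_\e-V_0)/\e\le\cE(\mu)$.

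\smallskip
\emph{Step 5: conclusion.} Let $\cE_*$ be the infimum of $\cE$ over the solutions of $\Pp$. By Proposition \ref{p:comp}, solutions of $(\mathcal P_{\e_n})$ exist and, along a subsequence, converge to a solution $(\mu,u)$ of $\Pp$. The functional $\cE$ is lower semicontinuous along this subsequence, because $\dive b$ is bounded and Lipschitz. By \eqref{e:low} and Step 4,
\[
\cE_*\le\cE(\mu)\le\liminf_n\frac{V_{\e_n}-V_0}{\e_n}\le\limsup_n\frac{V_{\e_n}-V_0}{\e_n}\le\cE_* .
\]
All these quantities are therefore equal and finite. Since the sequence $\e_n\to0^+$ was arbitrary, the theorem follows. \qed

\section{Two examples}\label{s:ex}

In both examples $d=1$, $b=0$, $R=1$ and $F=0$. The first shows that the selection is effective.

\begin{example}\label{ex:1}
Let $T=1$ and $B=1$. Let $\mu_0$ be uniform on $[-1,1]$, and set $m=m_2(\mu_0)$. Choose $h\in C_c^\infty(\R)$ with $0\le h(x)\le x^2$ and $h(x)=x^2$ on $[-2,2]$. Choose a smooth function $\Psi$ such that
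\[
\Psi(s)\ge-\tfrac12(\sqrt s-m)_+^2\quad\text{for }s\ge0,\qquad\text{with equality exactly at }s=m^2\text{ and }s=4m^2 .
\]
Let $G(\mu)=\Psi(\int h\de\mu)$. If $X$ represents an admissible pair for $\Pp$, then
\[
J\ge\tfrac12\|X_1-X_0\|_{L^2}^2+\Psi(\E h(X_1))\ge\tfrac12(\|X_1\|_{L^2}-m)_+^2+\Psi(\E h(X_1))\ge0 .
\]
Equality holds throughout exactly when the paths have constant velocity and either $X_1=X_0$ a.s.\ or $X_1=2X_0$ a.s. So $\Pp$ has two solutions, with the smooth feedbacks $u=0$ and $u=x/(1+t)$. The values of $\cE$ are $0$ and $-\log2$. By Theorem \ref{t:2}, $V_\e=-\e\log2+o(\e)$, and all viscous solutions converge to the second one. The optimal control $u=0$ is not a limit along any sequence.
\end{example}

The second shows that \eqref{e:exp1} can fail without (C), even for a smooth initial density.

\begin{example}\label{ex:2}
Let $T=2$, and let $B$ be continuous with $B=0$ on $[0,1]$ and $\int_1^2B^2\de t=1$. Let $G(\mu)=\int g\de\mu$ with $g(x)=2\cos x-2$, and let $\rho_0\in C_c^\infty(\R)$ with $\rho_0(0)>0$. The frozen problem does not depend on $\mu$, so $\Pp$ has a unique solution by Lemma \ref{l:opt}. For $t\le1$,
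\[
\varphi^0(t,x)=\phi(x):=\min_y\big\{g(y)+\tfrac12|y-x|^2\big\}.
\]
At $x=0$ there are two minimizers $\pm y_0\ne0$. So the distributional second derivative of $\phi$ is $P_0(x)\de x-\nu$, where $\nu\ge0$ has an atom at $0$. Also $\gamma_2$ jumps at $0$, so no optimal control belongs to $L^1((0,T);\mathrm{Lip})$. By \eqref{e:ric}, $P_t=P_0$ for $t\le1$ and $P_0\le P_t\le C_0$ for all $t$, so $\Lambda$ is finite.

With $\rho^\e=\rho_0*\cN_{2\e}$, we have
\[
\frac{V_\e-V_0}\e=\int\frac{\varphi^\e(1,x)-\phi(x)}\e\,\rho^\e\de x+\int\phi\,\frac{\rho^\e-\rho_0}\e\de x .
\]
The last term tends to $\int P_0\rho_0\de x-\int\rho_0\de\nu$. The construction of Lemma \ref{l:up}, started from the single point $(1,x)$, shows that the quotient in the first integral is at most $C$, and that its upper limit is at most $\int_1^2P_t(x)\de t$ for regular $x$. By Fatou's lemma,
\[
\limsup_{\e\to0}\frac{V_\e-V_0}\e\le\Lambda(\mu)-\int\rho_0\de\nu<\Lambda(\mu).
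\]
The extra term appears because the population stays on a shock during $[0,1]$.
\end{example}

\section{Conclusions and future perspectives}\label{s:concl}

In the settings of Theorems \ref{t:1} and \ref{t:2}, vanishing viscosity performs two minimizations in turn. It minimizes the deterministic cost, and then it minimizes $\Lambda$ or $\cE$ among the solutions. The second minimum is the right derivative of $V_\e$ at $\e=0$.

Three cases remain outside our arguments. The first is that of control constraints as in \cite{CR2}, where saturated controls might produce an extra term as in Example \ref{ex:2}. The second is that of nonlinear drifts with degenerate or anisotropic control. The third is that of ties: when $\Lambda$ or $\cE$ has several minimizers, we do not decide which of them are limits.

\begin{thebibliography}{99}

\bibitem{ADPZ} S. Adams, N. Dirr, M. A. Peletier, J. Zimmer, From a large-deviations principle to the Wasserstein gradient flow: a new micro-macro passage, \emph{Comm. Math. Phys.} 307, 2011.

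\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{AIPS} N. Anantharaman, R. Iturriaga, P. Padilla, H. S\'anchez-Morgado, Physical solutions of the Hamilton--Jacobi equation, \emph{Discrete Contin. Dyn. Syst. Ser. B} 5, 2005.

\bibitem{BCGL} J. Backhoff-Veraguas, G. Conforti, I. Gentil, C. L\'eonard, The mean field Schr\"odinger problem: ergodic behavior, entropy estimates and functional inequalities, arXiv:1905.02393.

\bibitem{BM} A. Baradat, L. Monsaingeon, Small noise limit and convexity for generalized incompressible flows, Schr\"odinger problems, and optimal transport, arXiv:1810.12036.

\bibitem{BFY} A. Bensoussan, J. Frehse, P. Yam, \emph{Mean Field Games and Mean Field Type Control Theory}, Springer, 2013.

\bibitem{BKRS} V. I. Bogachev, N. V. Krylov, M. R\"ockner, S. V. Shaposhnikov, \emph{Fokker--Planck--Kolmogorov Equations}, AMS, 2015.

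\bibitem{BC} A. Briani, P. Cardaliaguet, Stable solutions in potential mean field game systems, \emph{NoDEA} 25, 2018.

\bibitem{CFS} P. Cannarsa, H. Frankowska, T. Scarinci, Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control, \emph{SIAM J. Control Optim.} 53, 2015.

\bibitem{CD} R. Carmona, F. Delarue, \emph{Probabilistic Theory of Mean Field Games with Applications I}, Springer, 2018.

\bibitem{CDJM} A. Cecchin, S. Daudin, J. Jackson, M. Martini, Quantitative convergence for mean field control with common noise and degenerate idiosyncratic noise, arXiv:2409.14053.

\bibitem{ChD} L.-P. Chaintron, S. Daudin, Optimal rate of convergence in the vanishing viscosity for uniformly convex Hamilton--Jacobi equations, arXiv:2506.13255.

\bibitem{CGP} Y. Chen, T. T. Georgiou, M. Pavon, On the relation between optimal transport and Schr\"odinger bridges: a stochastic control viewpoint, \emph{J. Optim. Theory Appl.} 169, 2016.

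\bibitem{CG} G. Ciampa, A. Goffi, On the rate of the vanishing viscosity approximation for Mean Field Games with nonlocal coupling, arXiv:2607.07526.

\bibitem{CR1} G. Ciampa, F. Rossi, Vanishing viscosity for linear-quadratic mean-field control problems, arXiv:2104.05646.

\bibitem{CR2} G. Ciampa, F. Rossi, Vanishing viscosity in mean-field optimal control, \emph{ESAIM Control Optim. Calc. Var.} 29, 2023; arXiv:2111.13015.

\bibitem{CiG} M. Cirant, A. Goffi, Convergence rates for the vanishing viscosity approximation of Hamilton--Jacobi equations: the convex case, preprint, 2025.

\bibitem{CT} G. Conforti, L. Tamanini, A formula for the time derivative of the entropic cost and applications, arXiv:1912.10555.

\bibitem{EMR} M. Erbar, J. Maas, D. R. M. Renger, From large deviations to Wasserstein gradient flows in multiple dimensions, \emph{Electron. Commun. Probab.} 20, 2015.

\bibitem{Fl} W. H. Fleming, Stochastic control for small noise intensities, \emph{SIAM J. Control} 9, 1971.

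\bibitem{FS} W. H. Fleming, P. E. Souganidis, Asymptotic series and the method of vanishing viscosity, \emph{Indiana Univ. Math. J.} 35, 1986.

\bibitem{LL} J.-M. Lasry, P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2, 2007.

\bibitem{LS} H. Lavenant, F. Santambrogio, Optimal density evolution with congestion: $L^\infty$ bounds via flow interchange techniques and applications to variational mean field games, \emph{Comm. Partial Differential Equations} 43, 2018.

\bibitem{TZ} W. Tang, Y. P. Zhang, The convergence rate of vanishing viscosity approximations for mean field games, \emph{SIAM J. Math. Anal.}, 2025.

\bibitem{Tr} D. Trevisan, Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients, \emph{Electron. J. Probab.} 21, 2016.

\bibitem{Vi} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\end{thebibliography}
\end{document}
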